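# Doob's $h$-Transform for Destination-Constrained Elliptic Systems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time models of destination-constrained systems are usually built from a smooth transition density. Hu, Guo, Tang, Rong and Li obtained such models for nonlinear terminal constraints under global Lipschitz, boundedness and ellipticity conditions, together with rank and growth conditions on the constraint. This paper shows that the construction needs no continuity of the coefficients. We assume that the coefficients are Borel and locally bounded, that the diffusion matrix is locally uniformly elliptic, and that the state process is a non-explosive strong Markov solution. Such a system may have no transition density and may fail to be unique in law. We prove that it nevertheless has a bridge to every point, and exactly one Doob transform for every prescribed law of the terminal state. The transformed process is a weak solution, on the closed time interval, of the equation with the usual injected drift, whose gradient exists almost everywhere. For any Borel constraint map, this gives the conditioned system at each value for which conditioning within a shrinking tolerance has a limiting terminal law on the destination set. Almost every value has this property under the unconstrained law, and an example shows that exceptions occur. Every destination distribution on such values is covered. For compactly supported terminal laws we also prove Hölder stability and a Kullback–Leibler characterization that applies to deterministic constraints.

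**Index Terms:** Destination constraints, Doob's $h$-transform, measurable coefficients, diffusion bridges, Harnack inequality.

## I. Introduction

Knowledge of where a trajectory ends is useful in tracking, guidance and intent inference. It has been built into motion models through bridging distributions [2] and conditionally Markov sequences [3]. Many systems in these applications have discontinuous coefficients, because of relay feedback, switched gains, or a noise level that changes from one region to another.

Hu, Guo, Tang, Rong and Li [1] treat a stochastic differential equation (SDE) whose terminal state must satisfy $H(X_T)=b$ or $H(X_T)\sim\pi$. Their Theorems 1 and 2 show that the constrained process solves the original SDE on $[0,T)$ with an injected drift $a\nabla_x\ln h$, where $a$ is the diffusion matrix. The coefficients must be bounded, Lipschitz in space, Hölder in time and uniformly elliptic. The map $H$ must be $C^1$ with full rank on the relevant level sets, and growth conditions are imposed on these sets and on $\pi$.

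Most other constructions also start from transition densities. This is so for general Markov bridges [4], [5], their SDE representation [6], divergence-form diffusions [7], bridges to submanifolds [8], and partially observed degenerate systems [9], [10]. Ishitani [11] obtains the bridge equation on the closed interval, even in moving domains. His coefficients are bounded, uniformly elliptic, Borel in time and Lipschitz in space.

A second approach uses enlargement of filtrations [12], [13]. Aydın and Başar [14] allow bounded Borel coefficients, which may be degenerate. They assume well-posedness, and they assume that the conditional laws have square-integrable densities before time $T$. Their drift is obtained for almost every $b$, and it is identified with $a\nabla_x\ln h$ when $h$ is known to obey Itô's formula. Finite-entropy methods [15] also need little regularity, but they exclude constraints of probability zero.

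Three obstacles arise when $a$ is only measurable. The law of $X_T$ can be singular, even for continuous $a$ in one dimension [16], so the density that defines $h$ in [1] need not exist. Solutions of the backward equation can be merely Hölder continuous [17], so Itô's formula is unavailable. Uniqueness in law can fail [18], so martingale representation cannot be assumed.

We replace the density by the limit of a ratio of two terminal probabilities, and show that this limit exists at every point. We then compute the drift from a pointwise expansion of $h$. Our contributions, all under Assumptions 1 and 2 below, are as follows.

1. We construct the Doob transform for every terminal law and prove its SDE on $[0,T]$. This contains Theorems 1 and 2 of [1]. It requires no continuity, global bounds, transition density or uniqueness in law.
2. For Borel $H$, we give a necessary and sufficient condition for conditioning within a shrinking tolerance to produce a constrained system. It holds for almost every $b$, and at every $b$ in several cases. Distributional constraints need no integrability condition.
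3. We prove that there are no other Doob transforms, and that the drifts depend continuously on the terminal law. For compactly supported terminal laws we obtain a stability rate and a Kullback–Leibler (KL) characterization.

The analytic ideas come from the theory of nondivergence equations. We use the Krylov–Safonov estimates [19], [20] and adapt the Carleson estimate of [21]. The choice of an extremal scale in Appendix A follows Safonov and Yuan [22]. That normalization by an adjoint solution restores Hölder continuity is an idea of Bauman [23], developed for parabolic equations by Escauriaza [24]. We prove the versions we need directly for a Markov process with local bounds, without approximating it by regular systems. Degenerate diffusions, including those in the linear section of [1], and strong solutions are not treated.

Section II states the assumptions and the known estimates. Section III formulates the constraints, and Section IV proves the main results. Section V treats continuous constraint maps and recovers [1]. Section VI gives examples, and Section VII concludes.

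*Notations:* $B_r(\xi)$ is the closed Euclidean ball. The path space is $\Omega=C([0,T],\mathbb R^n)$, with coordinate process $X$ and natural filtration $(\mathcal F_t)$. We write $z=(t,x)$, $z_0=(0,x_0)$ and $\bar X_s=(s,X_s)$. The gradient $\nabla_xh$ is the classical one where it exists, and zero elsewhere. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

### A. SDE

The unconstrained system is
$$dX_t=f(t,X_t)\,dt+g(t,X_t)\,dW_t,\qquad t\in[0,T],\tag{1}$$
where $f$ and $g$ are Borel, with values in $\mathbb R^n$ and $\mathbb R^{n\times d}$. Put $a=gg^\top$.

**Assumption 1 (Local Boundedness and Ellipticity).** For every ball $K$ there is $\Lambda_K$ such that $\|f\|\le\Lambda_K$ and $\Lambda_K^{-1}I\preceq a\preceq\Lambda_KI$ on $[0,T]\times K$.

**Assumption 2 (Strong Markov Solution).** A strong Markov family $\{\mathbb P_{t,x}\}$, Borel in $(t,x)$, is given. Each $\mathbb P_{t,x}$ is the law of a non-explosive weak solution of (1) started from $x$ at time $t$.

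**Remark 1 (Scope of the Assumptions).** Assumption 2 holds whenever (1) is weakly well posed, and hence under the assumptions of [1]. If $\Lambda_K$ does not depend on $K$, such a family always exists, whether or not uniqueness holds [25, Chapter 12], [26].

Write $\mathbb P=\mathbb P_{z_0}$ and let $\mu$ be the law of $X_T$ under $\mathbb P$. The process
$$M_t=X_t-x_0-\int_0^tf(\bar X_s)\,ds$$
is a continuous local $\mathbb P$-martingale with bracket $\int_0^ta(\bar X_s)\,ds$. To make $0$ an interior time, we let the system move as a Brownian motion at negative times.

For a ball $K$, any $x\in\mathbb R^n$ and $0\le t<t'\le T$,
$$\mathbb P_{t,x}\big(\exists\, s,s'\in[t,t']:\ X_s,X_{s'}\in K,\ \|X_s-X_{s'}\|\ge\ell\big)\le Ce^{-c\ell^2/(t'-t)}.\tag{2}$$
To see this, take $\chi\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ equal to the identity on $K$. Then $\chi(X)$ is an Itô process with bounded coefficients, and the exponential martingale inequality applies. We use standard facts of stochastic calculus as stated in [27].

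### B. Caloric Functions

Let $D\subset(-\infty,T)\times\mathbb R^n$ be open. A locally bounded Borel function $w$ is *caloric* in $D$ if $w(z)=\mathbb E_zw(\bar X_\sigma)$ for every $z\in D$ and every stopping time $\sigma$ bounded by the exit time from a relatively compact neighborhood of $z$ in $D$. The following results are known.

* **(F1)** Caloric functions are continuous. Let $K$ be a ball, $x\in K$ and $r\le1$. If $w\ge0$ is caloric near $[t,t+2r^2]\times B_{2r}(x)$, then $w(t+r^2,y)\le C_Kw(t,x)$ for all $y\in B_r(x)$.
* **(F2)** If $w$ is caloric in $D$, then at Lebesgue-almost every $(t,x)\in D$,
$$w(s,y)=w(t,x)+\nabla_xw(t,x)^\top(y-x)+O(\|y-x\|^2+s-t)$$
as $(s,y)\to(t,x)$ with $s\ge t$.
* **(F3)** Almost surely, $\bar X$ spends zero time in any given Lebesgue-null subset of space-time.

Continuity follows from the hitting estimate of [19]. Applying Itô's formula to test functions then shows that $w$ satisfies the two Pucci extremal inequalities, with locally bounded gradient coefficient, in the viscosity sense. For this class, (F1) is the Harnack inequality and (F2) is the almost-everywhere touching by paraboloids from both sides; see [20], [28], [29]. Fact (F3) follows by localization from Krylov's estimate [30, Chapter 2].

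We use (F1) through two chained forms. In both, $w\ge0$, $R\le1$, and the points $x,y,y'$ lie in a ball $K$.

* **(H1)** There is $N=N_K>0$ such that, if $w$ is caloric near $[T-R^2,T)\times B_{2R}(x)$, then
$$w(T-r^2,x)\le C(R/r)^Nw(T-R^2,x),\qquad 0<r\le R.$$
* **(H2)** Let $L\ge1$, $\|y-y'\|\le LR$ and $R^2/L\le t'-t\le LR^2$. Suppose that $w$ is caloric near the product of $[t,t'+R^2/L]$ and the closed $R/L$-neighborhood of the segment $[y,y']$. Then $w(t',y')\le C_Lw(t,y)$.

For (H1), use steps that multiply the remaining time by $2/3$, with a shorter last step. For (H2), use $\lceil4L^3\rceil$ equal steps along the segment. By (2) and (H2), $\mathbb P_{t,x}(X_s\in B)>0$ for every ball $B$ and every $s\in(t,T]$, $t\ge0$.

## III. Problem Formulation

Let $H:\mathbb R^n\to\mathbb R^m$ be Borel. Put $Y=H(X_T)$ and $\mathcal M_b=H^{-1}(b)$, and let $\mathbb P_Y$ be the law of $Y$ under $\mathbb P$.

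*1) Deterministic Constraint:* We require $Y=b$. This event is usually null, so conditioning on it must be given a meaning. For $b$ in the support of $\mathbb P_Y$, set
$$\mathbb Q_{b,\epsilon}=\mathbb P(\,\cdot\mid\|Y-b\|\le\epsilon),$$
and let $\nu_{b,\epsilon}$ be the law of $X_T$ under $\mathbb Q_{b,\epsilon}$. We call $b$ *admissible* if, as $\epsilon\downarrow0$, $\nu_{b,\epsilon}$ converges weakly to a probability measure $\nu_b$ with $\nu_b(\mathcal M_b)=1$. This condition involves only $\mu$ and $H$.

*2) Distributional Constraint:* We require $Y\sim\pi$, where $\pi$ is a probability measure that need not have a density.

As in [1], the aim is an SDE whose solution meets the constraint and keeps the conditional path laws of (1). We call a probability measure on $\Omega$ a *Doob transform* of $\mathbb P$ if, for every $t<T$, it has a density with respect to $\mathbb P$ on $\mathcal F_t$ that is a function of $X_t$.

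## IV. Destination-Constrained Systems with Measurable Coefficients

Assumptions 1 and 2 are in force from here on. Define the terminal cylinder
$$\mathcal C_r(\xi)=[T-r^2,T]\times B_r(\xi).$$

### A. Prescribed Terminal Law Case

The construction rests on four lemmas, proved in Appendices A–D. The first says that the earlier part of the path is insensitive to which event inside a small terminal cylinder is imposed.

**Lemma 1 (Insensitivity to the Terminal Event).** For every compact $K_0\subset\mathbb R^n$ there are $C>0$ and $\gamma\in(0,1]$ with the following property. Let $\xi\in K_0$, $t<T$, $F\in\mathcal F_t$ and $r>0$. If $\{s\}\times A$ and $\{s'\}\times A'$ lie in $\mathcal C_r(\xi)$ and both conditioning events below have positive probability, then
$$\big|\mathbb P(F\mid X_s\in A)-\mathbb P(F\mid X_{s'}\in A')\big|\le C\Big(\frac r{\sqrt{T-t}}\Big)^\gamma.\tag{3}$$

**Lemma 2 (Destination Kernel).** The limit
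$$k(t,x;\xi)=\lim_{r\downarrow0}\frac{\mathbb P_{t,x}(X_T\in B_r(\xi))}{\mu(B_r(\xi))}\tag{4}$$
exists uniformly, and is bounded, on $\{t\le t_1\}\times\mathbb R^n\times K_0$ for every $t_1<T$ and compact $K_0$. The function $k$ is jointly continuous, strictly positive and caloric in $(t,x)$. Moreover, $k(z_0;\xi)=1$ and
$$\mathbb P_{t,x}(X_T\in d\xi)=k(t,x;\xi)\,\mu(d\xi).\tag{5}$$

**Lemma 3 (Bridges to Every Point).** For every $\xi\in\mathbb R^n$ there is a probability measure $\mathbb P^\xi$ on $\Omega$ with $\mathbb P^\xi(X_T=\xi)=1$ and with density $k(\bar X_t;\xi)$ on each $\mathcal F_t$, $t<T$. The map $\xi\mapsto\mathbb P^\xi$ is weakly continuous, and $\mathbb P=\int\mathbb P^\xi\mu(d\xi)$. In (3), either conditional probability may be replaced by $\mathbb P^\xi(F)$. For $\xi\in K_0$ and $\xi'\in\mathbb R^n$,
$$\sup_{F\in\mathcal F_t}|\mathbb P^\xi(F)-\mathbb P^{\xi'}(F)|\le C\Big(\frac{\|\xi-\xi'\|}{\sqrt{T-t}}\Big)^\gamma.\tag{6}$$

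The fourth lemma takes the place of Itô's formula.

**Lemma 4 (Covariation Formula).** Let $h$ be caloric in $(0,T)\times\mathbb R^n$. Let $Z$ be a continuous $\mathbb P$-martingale on $[0,T)$ with $Z_t=h(\bar X_t)$ for $t>0$. Then, almost surely,
$$d\langle Z,M\rangle_t=(a\nabla_xh)(\bar X_t)\,dt,\qquad \|g^\top\nabla_xh\|^2(\bar X_t)\,dt\le d\langle Z\rangle_t.$$

For a probability measure $\nu$ on $\mathbb R^n$, define
$$\mathbb Q^\nu=\int\mathbb P^\xi\,\nu(d\xi),\qquad h^\nu(t,x)=\int k(t,x;\xi)\,\nu(d\xi),\qquad u^\nu=a\nabla_x\ln h^\nu .$$

**Theorem 1 (System with Prescribed Terminal Law).** Under Assumptions 1 and 2, let $\nu$ be any probability measure on $\mathbb R^n$.

1. On $(0,T)\times\mathbb R^n$, the function $h^\nu$ is finite, positive, continuous, and differentiable in $x$ almost everywhere. The measure $\mathbb Q^\nu$ has density $h^\nu(\bar X_t)$ on $\mathcal F_t$ for $t<T$, and $X_T\sim\nu$ under $\mathbb Q^\nu$.
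2. Under $\mathbb Q^\nu$ there is a Brownian motion $\widetilde W$, possibly on an extension of the space, such that
$$X_t=x_0+\int_0^t\big(f+a\nabla_x\ln h^\nu\big)(\bar X_s)\,ds+\int_0^tg(\bar X_s)\,d\widetilde W_s,\qquad0\le t\le T.\tag{7}$$
3. $\mathbb Q^\nu$-almost surely,
$$\int_0^t\|u^\nu(\bar X_s)\|^2ds=O\Big(\ln\frac1{T-t}\Big)\ \text{ as }t\uparrow T,\qquad\int_0^T\|u^\nu(\bar X_s)\|^qds<\infty\ \text{ for }1\le q<2.\tag{8}$$

*Proof:* By Lemma 3 and Tonelli's theorem, $X_T\sim\nu$ under $\mathbb Q^\nu$, and the density process is $Z_t=h^\nu(\bar X_t)$ with $Z_0=1$. Since $k(z_0;\xi)=1$, (H2) bounds $k$ on each compact subset of $(0,T)\times\mathbb R^n$, uniformly in $\xi\in\mathbb R^n$. Hence $h^\nu$ is locally bounded and caloric there. Part 1 follows from Lemma 2, (F1) and (F2).

If $\nu$ has compact support, Lemma 2 shows that $Z$ is also continuous at $t=0$. In general, let $Z^{(j)}$ be obtained by integrating $k$ only over $B_j(0)$. Doob's inequality gives
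$$\mathbb P\Big(\sup_{t<T}(Z_t-Z_t^{(j)})>\delta\Big)\le\delta^{-1}\nu(\mathbb R^n\setminus B_j(0)).$$
Thus $Z$ is a positive continuous martingale on $[0,T)$.

Put $U=\int dZ/Z$. By Lemma 4,
$$d\langle U,M\rangle_t=u^\nu(\bar X_t)\,dt,\qquad\|g^\top\nabla_x\ln h^\nu\|^2(\bar X_t)\,dt\le d\langle U\rangle_t.\tag{9}$$
By Girsanov's theorem, $\widetilde M=M-\int u^\nu(\bar X_s)\,ds$ and $\widetilde U=U-\langle U\rangle$ are local $\mathbb Q^\nu$-martingales on $[0,T)$, with the same brackets as $M$ and $U$.

Now $\ln Z=\widetilde U+\frac12\langle U\rangle$. On the event $\{\langle U\rangle_{T-}=\infty\}$, the strong law for local martingales gives $\langle U\rangle_t\sim2\ln Z_t$. By (H1), for each ball $K$,
$$h^\nu(t,x)\le C_K(T-t)^{-N_K/2}\qquad\text{for }x\in K\text{ and }t\text{ near }T.$$
Every path in $\Omega$ stays in some ball. Hence $\langle U\rangle_t=O(\ln\frac1{T-t})$, $\mathbb Q^\nu$-almost surely. Since $g$ is bounded along the path, (9) gives the first bound in (8).

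By Hölder's inequality, the integral of $\|u^\nu\|^q$ over $[T-2^{-j}T,\,T-2^{-j-1}T]$ is $O\big(2^{-j(1-q/2)}(j+1)^{q/2}\big)$. Summing over $j$ gives the second bound.

Consequently $\widetilde M$ extends continuously to $T$. When stopped at the exit of $X$ from a ball, it has bounded bracket, so it is a local martingale on $[0,T]$. Its bracket is $\int gg^\top(\bar X_s)\,ds$. The representation theorem for continuous local martingales with absolutely continuous bracket gives (7). ∎

### B. Deterministic Destination Constraints Case

If $\mathcal M_b\ne\emptyset$, every $\nu$ carried by $\mathcal M_b$ yields a system (7) with $Y=b$. The next theorem determines when conditioning selects one of these systems.

**Theorem 2 (System with Deterministic Destination Constraint).** Under Assumptions 1 and 2, let $H$ be Borel.

1. Let $b$ lie in the support of $\mathbb P_Y$. The measures $\mathbb Q_{b,\epsilon}$ converge weakly on $\Omega$ to a law under which $Y=b$ if and only if $b$ is admissible. The limit is then $\mathbb Q_b^*=\mathbb Q^{\nu_b}$, and (7) and (8) hold with $\nu=\nu_b$.
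2. $\mathbb P_Y$-almost every $b$ is admissible, and $b\mapsto\mathbb Q_b^*$ is a regular conditional law of $X$ given $Y$.

*Proof:* 1) Lemma 3 gives $\mathbb Q_{b,\epsilon}=\int\mathbb P^\xi\,\nu_{b,\epsilon}(d\xi)$. If $b$ is admissible, weak continuity of $\xi\mapsto\mathbb P^\xi$ gives convergence to $\mathbb Q^{\nu_b}$, and Theorem 1 applies. The converse holds because $X_T$ is continuous on $\Omega$.

2) Let $\kappa_y$ be a regular conditional law of $X_T$ given $Y=y$. It is carried by $\mathcal M_y$ for $\mathbb P_Y$-almost every $y$. For bounded continuous $\varphi$, the number $\nu_{b,\epsilon}(\varphi)$ is the $\mathbb P_Y$-average of $\kappa_y(\varphi)$ over $B_\epsilon(b)$. Apply the Lebesgue–Besicovitch differentiation theorem [31] to a countable convergence-determining family of functions $\varphi$. This gives $\nu_{b,\epsilon}\to\kappa_b$ for almost every $b$. Finally, Lemma 3 yields $\mathbb P=\int\mathbb Q^{\kappa_b}\,\mathbb P_Y(db)$, and $Y=b$ under $\mathbb Q^{\kappa_b}$ for almost every $b$. ∎

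### C. Distributional Destination Constraints Case

**Theorem 3 (System with Distributional Destination Constraint).** Under Assumptions 1 and 2, let $H$ be Borel and let $\pi$ be a probability measure carried by a Borel set of admissible values. Define
$$\mathbb Q_\pi=\int\mathbb Q_y^*\,\pi(dy),\qquad\nu=\int\nu_y\,\pi(dy).$$
Under $\mathbb Q_\pi$, the variable $Y$ has law $\pi$, the conditional path law given $Y=y$ is $\mathbb Q^*_y$, and (7) and (8) hold.

Every $\pi\ll\mathbb P_Y$ is covered, and in that case
$$h^\nu(t,x)=\mathbb E_{t,x}\Big[\frac{d\pi}{d\mathbb P_Y}(Y)\Big].\tag{10}$$
If $H$ is the identity, every probability measure $\pi$ is covered.

*Proof:* On a Borel set of admissible values, $y\mapsto\nu_y(\varphi)$ is a pointwise limit of Borel functions for each bounded continuous $\varphi$. So both mixtures are defined, and $\mathbb Q_\pi=\mathbb Q^\nu$. The statements about $Y$ hold because $\mathbb Q_y^*(Y=y)=1$. Theorem 1 gives (7) and (8).

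If $\pi\ll\mathbb P_Y$, part 2 of Theorem 2 applies and shows that $d\nu/d\mu=(d\pi/d\mathbb P_Y)\circ H$. Then (10) follows from (5). If $H$ is the identity, every $y$ is admissible, with $\nu_y=\delta_y$. ∎

### D. Properties of the Constrained Systems

If $\mathbb P(Y=b)=0$, every law satisfying $Y=b$ has infinite divergence from $\mathbb P$. The KL optimality in [1, Theorem 4] therefore does not apply to such a constraint. Optimality on each shorter horizon remains meaningful.

**Theorem 4 (Uniqueness, KL Optimality and Stability).** Under Assumptions 1 and 2, the following statements hold.

1. For every probability measure $\nu$, the measure $\mathbb Q^\nu$ is the only Doob transform with terminal law $\nu$.
2. Let $\nu$ have compact support. Then $\mathbb Q^\nu$ is the only law with terminal law $\nu$ whose KL divergence from $\mathbb P$ on each $\mathcal F_t$, $t<T$, is finite and minimal among all laws with the same distribution of $X_t$.
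3. If $\nu_j\to\nu$ weakly and $t<T$, then $\mathbb Q^{\nu_j}\to\mathbb Q^\nu$ in total variation on $\mathcal F_t$, and
$$\int_0^t\|u^{\nu_j}-u^\nu\|^2(\bar X_s)\,ds\to0\quad\text{in }\mathbb P\text{-probability}.$$
4. If $\nu$ and $\nu'$ are carried by a compact set $K_0$, and $W_1$ denotes the Wasserstein distance, then, with $C,\gamma$ as in (6),
$$\sup_{F\in\mathcal F_t}|\mathbb Q^\nu(F)-\mathbb Q^{\nu'}(F)|\le C\Big(\frac{W_1(\nu,\nu')}{\sqrt{T-t}}\Big)^\gamma.$$

*Proof:* 1) We follow the usual scheme of Martin boundary theory [32]. Let $\mathbb Q$ be a Doob transform with terminal law $\nu$. Fix $F\in\mathcal F_t$, and for $s\in(t,T)$ put $\psi_s(y)=\mathbb P(F\mid X_s=y)$. The density of $\mathbb Q$ on $\mathcal F_s$ is a function of $X_s$, so $\mathbb Q(F)=\mathbb E^{\mathbb Q}\psi_s(X_s)$.

Cover a ball $K_0$ by finitely many balls of radius $\sqrt{T-s}$ centered in $K_0$. Apply Lemma 3 to all Borel subsets $A$ of these balls, and then use (6). This gives
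$$|\psi_s(X_s)-\mathbb P^{X_s}(F)|\le C_{t,K_0}(T-s)^{\gamma/2}\quad\text{on }\{X_s\in K_0\},$$
almost surely under $\mathbb P$, and hence under $\mathbb Q$. Let $s\uparrow T$, use the continuity of $\xi\mapsto\mathbb P^\xi(F)$, and then enlarge $K_0$. We obtain $\mathbb Q(F)=\mathbb E^{\mathbb Q}[\mathbb P^{X_T}(F)]=\mathbb Q^\nu(F)$. The events in $\bigcup_{t<T}\mathcal F_t$ determine a measure on $\Omega$.

2) By Lemma 2, $h^\nu(t,\cdot)$ is bounded, so the divergence of $\mathbb Q^\nu$ on $\mathcal F_t$ is finite. By the chain rule, the divergence of any law on $\mathcal F_t$ equals the divergence of its $X_t$-marginal plus the mean divergence of its conditional laws given $X_t$. A finite divergence is therefore minimal for that marginal exactly when the density is a function of $X_t$. Part 1 completes the argument.

3) For $0<t<T$, the function $k(t,x;\cdot)$ is continuous, and it is bounded by the proof of Theorem 1. Hence the densities $Z^j_t=h^{\nu_j}(\bar X_t)$ converge pointwise to $Z_t$. By Scheffé's lemma they converge in $L^1(\mathbb P)$, which is the first claim.

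Doob's inequality gives $\sup_{s\le t}|Z^j_s-Z_s|\to0$ in probability, and therefore $\langle Z^j-Z\rangle_t\to0$ in probability. By Lemma 4,
$$\int_0^t\|g^\top(\nabla_xh^{\nu_j}-\nabla_xh^\nu)\|^2(\bar X_s)\,ds\to0\quad\text{in probability}.$$
Almost surely, $\min_{s\le t}Z_s>0$, the matrix $g$ is bounded along the path, and $\int_0^t\|g^\top\nabla_xh^\nu\|^2(\bar X_s)\,ds<\infty$. Dividing by the densities gives the second claim.

4) Integrate (6) against an optimal coupling of $\nu$ and $\nu'$, and apply Jensen's inequality. ∎

## V. Continuous Destination Constraints

### A. Admissibility of a Given Value

Theorem 2 covers almost every value. To cover a given value, it is enough to have regularity in an arbitrarily small neighborhood of the destination. A point destination needs no regularity of the coefficients.

**Proposition 1 (Sufficient Conditions for Admissibility).** Under Assumptions 1 and 2, let $H$ be continuous and $b\in H(\mathbb R^n)$. Suppose that $A_\epsilon=\{\xi:\|H(\xi)-b\|\le\epsilon\}$ is bounded for some $\epsilon>0$. Then every sequence $\epsilon_j\downarrow0$ has a subsequence along which $\mathbb Q_{b,\epsilon_j}$ converges to some $\mathbb Q^\nu$ with $\nu(\mathcal M_b)=1$. The value $b$ is admissible in each of the following cases.

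1. $\mathcal M_b$ is a single point.
2. $f$ and $a$ are Hölder continuous near $\{T\}\times\mathcal M_b$, and $H$ is $C^1$ of rank $m$ near $\mathcal M_b$.
3. $f$ and $a$ are Hölder continuous near $\{T\}\times\mathcal M_b$, and $H$ is real analytic near $\mathcal M_b$, with no rank condition.

*Proof:* For small $\epsilon$, the sets $A_\epsilon$ are compact, have non-empty interior, and decrease to $\mathcal M_b$. So the measures $\nu_{b,\epsilon}$ are defined and tight, and their limit points are carried by $\mathcal M_b$. Together with Lemma 3, this proves the first assertion and case 1.

In cases 2 and 3, Appendix E shows that $\mu$ has a continuous positive density $p$ near $\mathcal M_b$. It thus suffices to show that normalized Lebesgue measure on $A_\epsilon$ converges weakly.

In case 2, use the components of $H$ as local coordinates. The limit is proportional to $\rho\,dS$, where $dS$ is surface measure on $\mathcal M_b$ and $\rho=\det(\nabla H^\top\nabla H)^{-1/2}$, with $\nabla H\in\mathbb R^{n\times m}$. Hence $\nu_b\propto p\rho\,dS$.

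In case 3 this convergence is classical; see [33] for the related Laplace limit. For small $\epsilon$ the family $A_\epsilon$ is globally subanalytic. By [34], the integral of a polynomial over $A_\epsilon$ is a finite sum of products of subanalytic functions of $\epsilon$ and their logarithms. It is therefore eventually zero or asymptotic to $c\,\epsilon^\lambda|\ln\epsilon|^j$ with $c\ne0$. The average of a polynomial over $A_\epsilon$ is a bounded ratio of two such quantities, so it converges. The Weierstrass theorem finishes the proof. ∎

### B. Connection with the Density-Based Construction

**Corollary 1 (Recovery of the Smooth Case).** Theorems 1 and 2 of [1] hold on the closed interval $[0,T]$. In Theorem 1 of [1], the growth conditions on $\rho$ and $\mathcal M_b$ can be replaced by finiteness of
$$p_Y(b)=\int_{\mathcal M_b}p_{0,T}(\xi\mid x_0)\rho(\xi)\,dS(\xi),$$
where $p_{t,T}$ is the transition density. In Theorem 2 of [1], Assumption 5 can be replaced by $\pi\ll\mathbb P_Y$, with $h$ given by (10).

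*Proof:* The system assumptions of [1] imply ours, and they give a continuous positive $p_{t,T}$. By (4),
$$k(t,x;\xi)=\frac{p_{t,T}(\xi\mid x)}{p_{0,T}(\xi\mid x_0)}.$$
Apply Theorem 1 with $\nu=p_{0,T}(\cdot\mid x_0)\rho\,dS/p_Y(b)$. Then $h^\nu=h^*/p_Y(b)$, where $h^*$ is the function of [1], so the path measures and the drifts agree. The distributional statement is Theorem 3. ∎

## VI. Examples

### A. A System without a Transition Density

Fabes and Kenig [16] construct a continuous function $a(t,x)$, $x\in\mathbb R$, lying between two positive constants, for which $dX_t=\sqrt{a(t,X_t)}\,dW_t$ has a terminal law singular to Lebesgue measure. The density-based function $h^*$ is then unavailable. Theorems 2 and 3, with $H$ the identity, give a constrained SDE for every point and every destination distribution. This includes Gaussian destinations, which here have infinite divergence from $\mu$.

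### B. An Exceptional Value

Let $dX_t=g(X_t)\,dW_t$ on $\mathbb R$, with
$$g(\xi)^{-2}=2+\sin\ln|\xi-1|\quad\text{for }0<|\xi-1|\le1,$$
and $g=1$ elsewhere. This equation is well posed. Its transition density is $q_{T-t}(x,\xi)g(\xi)^{-2}$, with $q$ continuous and positive [35, Section 4.11]. The rough factor cancels in (4), so $k=q_{T-t}(x,\xi)/q_T(x_0,\xi)$.

Take $H(\xi)=|\xi|$ and $b=1$. The ratio of the masses of $\nu_{1,\epsilon}$ near $1$ and near $-1$ is
$$\frac{q_T(x_0,1)}{q_T(x_0,-1)}\Big(2+\frac{\sin\ln\epsilon-\cos\ln\epsilon}2\Big)+o(1),$$
which has no limit. Thus $b=1$ is not admissible, although $H$ is smooth and of full rank near $\mathcal M_1$. In Theorem 2, "almost every" cannot be replaced by "every regular value".

### C. Limits of the Conclusions

For the one-dimensional Brownian bridge, $\int_0^t|u|^2ds\sim\ln\frac1{T-t}$ almost surely. So neither the logarithm nor the range $q<2$ in (8) can be improved.

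Ellipticity cannot simply be omitted. If $f=0$ and $g=\mathbf 1_{\{t<T/2\}}$ in one dimension, a law with $X_T=\xi$ and the same conditional structure is already singular to $\mathbb P$ on $\mathcal F_{T/2}$.

## VII. Conclusion

For non-explosive strong Markov systems with locally bounded, locally elliptic Borel coefficients, every terminal law is realized by exactly one Doob transform. Its injected drift is $a\nabla_x\ln h$, and its SDE holds up to and including the terminal time. For a Borel constraint map, convergence of the conditioned path laws reduces to convergence of their terminal marginals, which holds at almost every value. The construction does not use a transition density.

## Appendix A: Proof of Lemma 1

Fix $\xi\in K_0$ and write $\mathcal C_R=\mathcal C_R(\xi)$. Let $K$ be a ball containing $x_0$ and the $2$-neighborhood of $K_0$. Put $N=N_K$ and $R_0=\min(1,\sqrt T/2)$. No constant below depends on $\xi$ or on the radii.

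Let $D_R=\{T-R^2\}\times B_R(\xi)$ be the base of $\mathcal C_R$, and let $\Gamma_R$ be the union of the base and the lateral side. Let $\tau_R$ be the first time, at or after the starting time, at which $\bar X\in\mathcal C_R$. Denote by $\mathcal U_R$ the class of functions
$$w(z)=\mathbb E_z[\phi(\bar X_{\tau_R});\,\tau_R\le T],\qquad\phi\ge0\text{ bounded and Borel}.$$
By the strong Markov property, such a function is caloric off $\mathcal C_R$, and
$$w(z)=\mathbb E_z[w(\bar X_{\tau_\ell});\,\tau_\ell\le T],\qquad\ell\ge R.\tag{11}$$
For $R\le R_0$, the entrance measure $\lambda_R=\mathbb P(\tau_R\le T,\ \bar X_{\tau_R}\in\cdot\,)$ is carried by $\Gamma_R$.

*Step 1: For $4R\le R_0$ and $w\in\mathcal U_R$,*
$$\sup_{z\notin\mathcal C_{2R}}w(z)\le C\inf_{D_{4R}}w.\tag{12}$$

Put $S(\ell)=\sup_{\Gamma_\ell}w$. By (11), $w(z)\le S(\ell)\,\mathbb P_z(\tau_\ell\le T)$ for $z\notin\mathcal C_\ell$. So it suffices to bound $S(2R)$.

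Fix $z_*\in D_{4R}$. Let $\frac32R\le\ell<\ell'\le2R$ and $z=(t,x)\in\Gamma_{\ell'}$. Put $\theta=2^{-N-1}$. By (2), there is $\eta\in(0,1)$ such that $w(z)\le\theta S(\ell)$ whenever $T-t\le\eta(\ell'-\ell)^2$. Indeed, $z$ is then lateral, and the path must cross an annulus of width $\ell'-\ell$.

Suppose instead that $T-t>\eta(\ell'-\ell)^2$. If $T-t<R^2/64$, then $z$ is lateral, and we first move to $(T-R^2/64,x)$ by (H1) with radius $R/8$. In either case we then apply (H2) with $L=128$ twice, first to reach $(T-9R^2,x)$ and then to reach $z_*$. All the sets involved avoid $\mathcal C_R$. Combining the cases,
$$S(\ell')\le\theta S(\ell)+C\Big(\frac R{\ell'-\ell}\Big)^Nw(z_*).$$
Iterating along $\ell_j=(\frac32+2^{-j-1})R$ gives
$$S(2R)\le\theta^jS(\ell_j)+C\sum_{i\ge0}\theta^i2^{(i+2)N}w(z_*).$$
The series converges and $w$ is bounded, so (12) follows.

*Step 2: There is $R_1\in(0,R_0]$ such that*
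$$\lambda_R(D_R)\ge c\,\mathbb P(\tau_R\le T)\ge c'R^N,\qquad R\le R_1.\tag{13}$$

Put $\Phi(R)=\mathbb P(\tau_R\le T)$ for $R\le R_0$ and $\Phi(R)=1$ for $R>R_0$. Put also
$$\Psi(R,L)=\mathbb P(\|X_{T-R^2}-\xi\|\le LR).$$
By (2), the caloric function $z\mapsto\mathbb P_z(X_T\in B_r(\xi))$ is at least $\frac12$ at $(T-\eta r^2,\xi)$, for a small fixed $\eta\le\frac12$. Apply (H1) back to time $T-R^2/2$, then (H2), and then the Markov property. For $L\ge1$, $r\le R$ and $LR\le R_0$, this gives the first inequality in
$$\Phi(r)\ge c_L(r/R)^N\Psi(R,L),\qquad\Phi(r)\ge cr^N.\tag{14}$$
The second holds for all $r\le R_0$. It follows by taking $R=R_0$ and ending the chain at $z_0$.

Next let $J\ge1$ and $2^JR\le R_0$. Split the event $\{\tau_R\le T\}$ according to the dyadic annulus that contains $X_{T-R^2}$. By (2),
$$\Phi(R)\le\Psi(R,2^J)+C\sum_{j\ge J}e^{-c4^j}\Phi(2^{j+1}R).\tag{15}$$
Here, for the largest $j$ with $2^jR\le R_0$, the whole exterior of $B_{2^jR}(\xi)$ is treated as one region. Its probability is at most $1=\Phi(2^{j+1}R)$.

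Call $R$ *$G$-good* if $\Phi(\ell)\le G(\ell/R)^N\Phi(R)$ for all $\ell\ge R$. Choosing $J$ large in (15), we find $L(G)$ such that
$$\Phi(R)\le2\Psi(R,L(G))\quad\text{if $R$ is $G$-good and }L(G)R\le R_0.\tag{16}$$

We claim that all $r\le R_0$ are $G$-good for one fixed $G$. Let $\Theta=\sup_{\ell\ge r}\ell^{-N}\Phi(\ell)$, and choose $R\ge r$ with $R^{-N}\Phi(R)\ge\Theta/2$. Then $R$ is $2$-good.

* If $L(2)R\le R_0$, then (14) and (16) give $r^{-N}\Phi(r)\ge c\Theta$.
* Otherwise $\Theta\le2(L(2)/R_0)^N$, and the second inequality in (14) gives the same bound.

This proves the claim.

Now take $L=L(G)$ and $R\le R_1:=R_0/(2L)$. By (2) and (H2), a path started at time $T-4R^2$ in $B_{2LR}(\xi)$ lies in $B_R(\xi)$ at time $T-R^2$ with probability at least $c$. Hence
$$\Phi(R)\le\Phi(2R)\le2\Psi(2R,L)\le C\Psi(R,1)=C\lambda_R(D_R).$$
Together with (14), this proves (13).

*Step 3: Contraction.* Let $R\le R_1$. Let $\mathbb P'$ be either $\mathbb P(F\cap\cdot\,)$ with $F\in\mathcal F_{T-R^2}$, or $\mathbb P_{t,x}$ with $t\le T-R^2$. Let $\lambda'_\ell$, $\ell\le R$, be its entrance measures, and suppose that $\lambda'_R\le B\lambda_R$ for a constant $B$.

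We claim that for every $r\le R$ there are $0\le\alpha\le\beta\le B$, with $\beta-\alpha\le CB(r/R)^\gamma$, such that
$$\alpha\,\mathbb P(X_s\in A)\le\mathbb P'(X_s\in A)\le\beta\,\mathbb P(X_s\in A)\quad\text{whenever }\{s\}\times A\subset\mathcal C_r.\tag{17}$$

Suppose that $\alpha\lambda_{4\ell}\le\lambda'_{4\ell}\le\beta\lambda_{4\ell}$ for some $\ell$ with $4\ell\le R$. The nonnegative measures $\lambda'_{4\ell}-\alpha\lambda_{4\ell}$ and $\beta\lambda_{4\ell}-\lambda'_{4\ell}$ add up to $(\beta-\alpha)\lambda_{4\ell}$. By (13), one of them, say $\omega$, satisfies
$$\omega(D_{4\ell})\ge\tfrac c2(\beta-\alpha)\,\lambda_{4\ell}(\Gamma_{4\ell}).$$
The set $\Gamma_{4\ell}$ does not meet $\mathcal C_{2\ell}$. So (12) gives a fixed $\delta\in(0,\frac12]$ such that
$$\int w\,d\omega\ge\omega(D_{4\ell})\inf_{D_{4\ell}}w\ge\delta(\beta-\alpha)\int w\,d\lambda_{4\ell},\qquad w\in\mathcal U_\ell.$$
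If $w$ is generated by $\phi$, the strong Markov property gives $\int w\,d\lambda_{4\ell}=\int\phi\,d\lambda_\ell$, and likewise for $\lambda'$. Hence at scale $\ell$ we may either raise $\alpha$ or lower $\beta$ by $\delta(\beta-\alpha)$, while the other bound is preserved.

Start from $[0,B]$ at scale $R$ and iterate. At scale $\ell=4^{-j}R$ the gap is at most $(1-\delta)^jB$. Take the largest $j$ with $\ell\ge r$, and define $\gamma$ by $4^{-\gamma}=1-\delta$. On $\{X_s\in A\}$ we have $\tau_\ell\le s$. Integrating $\phi(t,x)=\mathbf 1_{\{t\le s\}}\mathbb P_{t,x}(X_s\in A)$ against $\lambda_\ell$ and $\lambda'_\ell$ therefore gives (17).

Finally, let $F\in\mathcal F_t$. Apply (17) with $\mathbb P'=\mathbb P(F\cap\cdot\,)$, $B=1$ and $R=\min(R_1,\sqrt{T-t})\ge c\sqrt{T-t}$. This proves (3) for $r\le R$. For $r>R$, it holds after enlarging $C$. ∎

## Appendix B: Proof of Lemma 2

Let $4R\le R_1$ and $w\in\mathcal U_R$. By (11), $w(z_0)\ge\lambda_{4R}(D_{4R})\inf_{D_{4R}}w$. So (12) and (13) give
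$$w(z)\le CR^{-N}w(z_0),\qquad z\notin\mathcal C_{2R}.\tag{18}$$
Given $t_1<T$, fix such an $R$ with $4R^2<T-t_1$. For every $z=(t,x)$ with $t\le t_1$, inequality (18) says that Step 3 applies to $\mathbb P'=\mathbb P_z$ with $B=CR^{-N}$.

Let $k_r(z;\xi)$ be the ratio in (4). By (17), it is bounded and uniformly Cauchy as $r\downarrow0$. Its limit satisfies
$$|\mathbb P_z(X_T\in A)-k(z;\xi)\mu(A)|\le C_{t_1}r^\gamma\mu(A),\qquad A\subset B_r(\xi),\ r\le R.\tag{19}$$
Taking for $A$ small balls around a nearby point shows that $k$ is locally Hölder in $\xi$, uniformly in such $z$. As a uniform limit of caloric functions, $k(\cdot\,;\xi)$ is caloric and hence continuous. Thus $k$ is jointly continuous, and clearly $k(z_0;\xi)=1$. Partitioning a bounded Borel set into small pieces and summing (19) gives (5).

For positivity, fix $z=(t,x)$ and take $R$ small enough that also $T-16R^2>t$. For $r\le R$ we have $k_r(\cdot\,;\xi)\in\mathcal U_R$ and $k_r(z_0;\xi)=1$. By (12), $k_r\ge1/C$ on $D_{4R}$. The same bound holds for $k$, and (H2) then gives $k(z;\xi)>0$. ∎

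## Appendix C: Proof of Lemma 3

The variable $k_r(\bar X_t;\xi)$ is the density on $\mathcal F_t$ of $\mathbb P(\cdot\mid X_T\in B_r(\xi))$. By uniform convergence, $k(\bar X_t;\xi)$ is a martingale with mean one. It defines a probability measure $\mathbb P^\xi$ on $C([0,T),\mathbb R^n)$, and
$$\mathbb P^\xi(F)=\lim_{r\downarrow0}\mathbb P(F\mid X_T\in B_r(\xi)),\qquad F\in\mathcal F_t.$$
Passing to the limit in (3) gives the stated replacement. Taking $r=2\|\xi-\xi'\|$ gives (6).

Let $\xi\in K_0$, $4\eta\le R_1$, $r\le\eta$ and $\|x-\xi\|\ge4\eta$. Apply (11) with $\ell=3\eta$, then (18) and (2). For $0\le s<T$ this yields
$$k_r(s,x;\xi)\le C\eta^{-N}e^{-c\eta^2/(T-s)},$$
and the same bound holds for $k$. Optional stopping at the first time after $t$ at which $\|X_s-\xi\|\ge4\eta$ gives
$$\mathbb P^\xi\Big(\sup_{t\le s<T}\|X_s-\xi\|>4\eta\Big)\le C\eta^{-N}e^{-c\eta^2/(T-t)}.\tag{20}$$
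Hence $X_s\to\xi$ almost surely as $s\uparrow T$, and $\mathbb P^\xi$ is a measure on $\Omega$.

Let $\varphi$ be bounded and Lipschitz on $\Omega$. By (6), the $\mathbb P^\xi$-mean of $\varphi(X_{\cdot\wedge t})$ is continuous in $\xi$. By (20), it converges to the $\mathbb P^\xi$-mean of $\varphi(X)$ as $t\uparrow T$, locally uniformly in $\xi$. This proves weak continuity. Finally, (5) gives $\int k(z;\xi)\mu(d\xi)=1$. So $\int\mathbb P^\xi\mu(d\xi)$ and $\mathbb P$ agree on every $\mathcal F_t$ with $t<T$, and hence on $\mathcal F_T$. ∎

## Appendix D: Proof of Lemma 4

By the Kunita–Watanabe inequality, $\langle Z,M\rangle$ is absolutely continuous, because $\langle M\rangle$ is. By (F2), (F3), Lebesgue's differentiation theorem and Fubini's theorem, almost every $s\in(0,T)$ has the following properties almost surely:

* the expansion (F2) holds for $h$ at $\bar X_s$;
* the brackets $\langle Z\rangle$, $\langle Z,M\rangle$ and $\langle M\rangle$ are differentiable at $s$, with derivatives $e_s$, $c_s$ and $a_s=a(\bar X_s)$.

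Fix such an $s$ and put $v=\nabla_xh(\bar X_s)$, which is $\mathcal F_s$-measurable. Then
$$V_\delta=Z_{s+\delta}-Z_s-v^\top(M_{s+\delta}-M_s)$$
is a continuous local martingale in $\delta$. The paths of $X$ are Hölder continuous of order $3/8$, and $f$ is bounded along each path. So (F2) gives $V_\delta=O(\delta^{3/4})$ almost surely.

On the other hand, $\langle V\rangle_\delta=\vartheta\delta+o(\delta)$, where
$$\vartheta=e_s-2v^\top c_s+v^\top a_sv\ge0.$$
By the Dambis–Dubins–Schwarz theorem and the law of the iterated logarithm, $\limsup_{\delta\downarrow0}|V_\delta|/\sqrt\delta=\infty$ almost surely on $\{\vartheta>0\}$. Therefore $\vartheta=0$.

The Kunita–Watanabe inequality now shows that the covariation of $V$ with $M_{s+\cdot}-M_s$ is $o(\delta)$. This means $c_s=a_sv$, and then $\vartheta=0$ gives $e_s=v^\top a_sv$. The first formula of the lemma follows by absolute continuity. The second follows from $e_s\,ds\le d\langle Z\rangle_s$. ∎

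## Appendix E: Terminal Density near a Regular Destination

This is a standard localization argument. Let $\xi\in\mathcal M_b$, and choose $R\le R_0$ so that $f$ and $a$ are Hölder continuous on $\mathcal C_R(\xi)$. Extend them from this cylinder by composing with the nearest-point projection. The extended system is well posed. Its transition density $p(z;y)$ to time $T$ is continuous and obeys two-sided Gaussian bounds [36], [37]. We set $p(z;y)=0$ when the time coordinate of $z$ is $T$.

Started in $\mathcal C_{R/2}$, the two systems have the same law until the first time $\sigma$ at which $\|X-\xi\|=R$ [25]. So on $B_{R/4}(\xi)$, for $z\in\mathcal C_{R/2}$ before time $T$, the measure $\mathbb P_z(X_T\in\cdot\,,\ \sigma>T)$ has density
$$p^\circ(z;y)=p(z;y)-\mathbb E_z[p(\bar X_\sigma;y);\,\sigma<T].$$
The subtracted term is continuous in $y$ and bounded uniformly in $z$ and $y$. The first term is uniformly bounded for $z\in\Gamma_{R/2}$.

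Let $\sigma_1<\sigma_2<\cdots$ be the successive entrance times into $\mathcal C_{R/2}$, separated by visits to $\{\|x-\xi\|=R\}$. Their expected number is finite. Indeed, each passage changes the process $\chi(X)$ used for (2) by at least $R/2$, and the squared increments of that process over disjoint stochastic intervals have a sum with bounded mean.

Decomposing at the last of these times shows that $\mu$ has density
$$\sum_j\mathbb E[p^\circ(\bar X_{\sigma_j};y);\,\sigma_j<T]$$
on $B_{R/4}(\xi)$. It is continuous by dominated convergence. For small $s$ it dominates the continuous function
$$y\mapsto\mathbb E\big[p^\circ(\bar X_{T-s};y);\ \|X_{T-s}-\xi\|\le\sqrt s\,\big].$$
At $y=\xi$ the integrand is at least $cs^{-n/2}-C>0$, and the event has positive probability. Hence the density is positive at $\xi$. ∎
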